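# On Almost Sure Uniqueness without Convexity in the Variational Restoration of Images with Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sciacchitano, Dong and Zeng remove Cauchy noise of scale $\gamma$ with a total variation (TV) model containing a quadratic penalty of weight $\mu$, centered at the median filter of the data. Their uniqueness theorem rests on the convexity condition $8\mu\gamma^2\ge1$. We show that this condition is necessary for uniqueness for all data in the continuous denoising model. We then prove almost sure uniqueness results for every $\mu\ge0$, keeping the dependence of the penalty on the data. In the continuous model they hold for noise that is independent on cells occurring at arbitrarily small scales everywhere, and for a class of injective blurs. In the discrete isotropic denoising model, apart from at most five values of the regularization parameter, almost every image has a unique minimizer under periodic boundary conditions. Under symmetric boundary conditions its minimizers agree outside the last row and column. For invertible blurs satisfying a nondegeneracy condition, almost sure uniqueness holds for all but countably many values of that parameter.

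**Key words.** Cauchy noise, image deblurring, image denoising, median filter, nonconvex model, total variation regularization, uniqueness.

**AMS subject classifications.** 68U10, 94A08, 49J45, 90C26.

## 1. Introduction.

Most variational methods for image restoration are designed for Gaussian noise. In radar, sonar and biomedical imaging, large isolated errors are too frequent for that assumption, and the Cauchy law is a common alternative. The observed image $f$ is then the sum of a blurred image $Ku$ and of noise with density $\gamma/(\pi(\gamma^2+t^2))$, where $\gamma>0$.

Starting from the ROF model [15], Sciacchitano, Dong and Zeng [16] proposed to minimize a functional which, up to an additive constant, is

$$E(u)=\int_\Omega|Du|+\frac\lambda2\left(\int_\Omega\log\Big(1+\frac{(f-Ku)^2}{\gamma^2}\Big)dx+\mu\|Ku-\operatorname{Med}f\|_2^2\right).\tag{1.1}$$

Here $\lambda>0$, $\mu\ge0$, and $\operatorname{Med}$ is the median filter. The choice $\mu=0$ gives the maximum a posteriori model. Their main result, Theorem 4.2, gives existence, uniqueness and pointwise bounds for $K=I$ and bounded $f$. Uniqueness comes from strict convexity, which the proof of their Proposition 4.1 obtains when $8\mu\gamma^2\ge1$. This is restrictive: the experiments in the manuscript version of [16], whose numbering we follow, all have $8\mu\gamma^2<0.1$.

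Later work has often given up convexity. Mei *et al.* [13] removed the penalty and proved, under suitable conditions, convergence of an ADMM to a stationary point. Other regularizers and algorithms appear in [10, 14]. Copas [6] and Laus *et al.* [12] studied uniqueness for the joint estimation of location and scale, without spatial regularization. We know of no uniqueness theorem for (1.1) with noisy data when $8\mu\gamma^2<1$.

The closest general results are those of Durand and Nikolova [8], for regularized least squares, and of Cox [7]. The usual route to almost sure uniqueness is to show that different minimizers give different derivatives of the energy with respect to the data. We also start by differentiating the optimal value, but here this is not enough. The derivative of the Cauchy loss is two-to-one, and the median filter adds a nonlocal term to it. In fact almost sure uniqueness is false for an image with two pixels (Remark 4.6).

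Our results, valid for every $\gamma>0$ and $\mu\ge0$, are the following.

* For the blurs specified in Section 3, (1.1) has a minimizer whenever $\log(1+|f|)$ is integrable. If $K1=1$, then $Ku$ is unique for all data exactly when $8\mu\gamma^2\ge1$. Under the noise model of Section 2, $Ku$ is almost surely unique for every $\lambda$ and $\mu$ (Theorem 3.4).
* In discrete denoising, for all but at most five values of $\lambda$ and almost every $f$, the minimizer is unique under periodic boundary conditions. Under symmetric ones it is unique outside the last row and column (Theorem 4.5). No $\lambda$ is excluded when $\mu=0$, and no rational triple $(\gamma,\lambda,\mu)$ is excluded.
* In discrete deblurring, for invertible $K$ satisfying condition (B) below, all but countably many $\lambda$ and almost every $f$, the minimizer is unique (Theorem 4.7).

Section 2 describes the noise and the fidelity term. Sections 3 and 4 treat the continuous and the discrete model, and Section 5 concludes.

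## 2. Cauchy noise modeling.

We first collect some properties of the functions

$$\rho(r)=\log(1+r^2/\gamma^2),\qquad \varphi(r)=\tfrac12\rho'(r)=\frac r{\gamma^2+r^2},\qquad\psi(r)=\varphi(r)+\mu r.$$

On $\mathbb R$ we have $|\varphi|\le1/(2\gamma)$ and $-1/(8\gamma^2)\le\varphi'\le1/\gamma^2$. The lower bound is attained only at $\pm\sqrt3\gamma$. If $r\ne s$ and $\varphi(r)=\varphi(s)$, then

$$rs=\gamma^2,\qquad \varphi(r)=\frac1{r+s},\qquad (r-s)^2=\varphi(r)^{-2}-4\gamma^2.\tag{2.1}$$

The critical points of $\psi$ solve $\mu(\gamma^2+r^2)^2-(\gamma^2+r^2)+2\gamma^2=0$. If $8\mu\gamma^2<1$, they are real and simple, and the critical values are nonzero.

If $0<8\mu\gamma^2<1$, the odd function $\psi$ increases, decreases and increases again on $(0,\infty)$. There is exactly one level $y_*>0$ at which $\psi=y_*$ has three roots $r_1<r_2<r_3$ satisfying Maxwell's equal area rule

$$\int_{r_1}^{r_3}(\psi-y_*)\,dr=0.\tag{2.2}$$

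Indeed, this integral is strictly decreasing in the level and changes sign. We set

$$\Lambda=\{\sqrt2,\ \sqrt2\pm1,\ 2\pm\sqrt2\}/y_*,$$

and $\Lambda=\emptyset$ if $\mu=0$ or $8\mu\gamma^2\ge1$.

If $\gamma$ and $\mu$ are algebraic numbers, then $\Lambda$ contains no algebraic number. Otherwise $y_*,r_1,r_3$ would be algebraic. By (2.2), so would be the logarithm of $(\gamma^2+r_3^2)/(\gamma^2+r_1^2)>1$, contrary to the Hermite–Lindemann theorem [2].

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary. Fix $R_0>0$, and put $W_x=B(x,R_0)\cap\Omega$ and $c_0=\inf_{x\in\Omega}|W_x|>0$. The median filter is

$$\operatorname{Med}f(x)=\min\{y:\ |\{f\le y\}\cap W_x|\ge|W_x|/2\}.$$

It is bounded for every measurable real function $f$, since $|\{|f|>L\}|<c_0/2$ implies $|\operatorname{Med}f|\le L$.

Independent noise at every point of $\Omega$ does not define a measurable function, so we use pixels of arbitrarily small size. Let $(\Omega_k)$ be a countable partition of $\Omega$, up to a null set, into sets of positive measure, such that every ball in $\Omega$ contains some $\Omega_k$. For example, take discs $D_k\subset\Omega$ with dense centers and $|D_{k+1}|\le|D_k|/4$, and use the sets $D_k\setminus\bigcup_{l>k}D_l$ together with the uncovered part of $\Omega$, if it has positive measure. The observed image is

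$$f=g+\sum_kt_k1_{\Omega_k},\tag{2.3}$$

where $g\in L^\infty(\Omega)$ is the noise free blurred image and the $t_k$ are independent Cauchy variables of scale $\gamma$. Since $\mathbb E\log(1+|t_k|)<\infty$, almost surely $\log(1+|f|)\in L^1(\Omega)$.

## 3. Continuous variational model.

In this section we prove existence, show that the convexity threshold is sharp if all data are allowed, and then remove it for the data (2.3).

Write $J(u)=\int_\Omega|Du|$. Let $\mathcal R$ be the class of functions having a bounded representative that is continuous at almost every point. We assume throughout the section that

> $K$ is a bounded linear operator on $L^1(\Omega)$ and on $L^2(\Omega)$, $K1\ne0$, and $K\mathcal R\subset\mathcal R$.

This includes $K=I$. By Fubini's theorem and dominated convergence, it also includes convolution with a compactly supported probability measure on a rectangle, with periodic or reflected extension. For standard facts on $BV(\Omega)$ we refer to [1].

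### 3.1. Existence of a solution.

The first statement adapts the arguments of [16] to unbounded data.

**Theorem 3.1.** *If $\log(1+|f|)\in L^1(\Omega)$, then (1.1) has a minimizer in $BV(\Omega)$. If $8\mu\gamma^2\ge1$, all minimizers have the same $Ku$. If $K=I$ and $f$ is bounded, every minimizer satisfies $\inf f\le u\le\sup f$.*

*Proof.* Let $\bar u$ be the mean of $u$. A bound on $E(u)$ bounds $J(u)$, and hence $\|u-\bar u\|_1$. Moreover,

$$\rho(\bar u\,K1)\le\rho(f-Ku)+\rho(f)+\log2+|K(u-\bar u)|/\gamma.$$

Since $K1\neq0$, integration bounds $\bar u$. A minimizing sequence is therefore bounded in $BV(\Omega)$. Along a subsequence, $u_n\to u$ in $L^1$ and $Ku_n\to Ku$ almost everywhere. Lower semicontinuity of $J$ and Fatou's lemma show that $u$ is a minimizer.

If $8\mu\gamma^2\ge1$, then $\psi$ is strictly increasing, so the fidelity is strictly convex in $Ku$. Finally, let $K=I$. The values of $\operatorname{Med}f$ lie in $[\inf f,\sup f]$. Truncating $u$ to this interval does not increase $J$, and it strictly lowers the fidelity if it changes $u$. ∎

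**Proposition 3.2.** *Let $K1=1$ and $8\mu\gamma^2<1$. For every $\lambda>0$ there is $f\in L^\infty(\Omega)$ having two minimizers $u,v$ with $Ku\ne Kv$.*

*Proof.* Put $a=\sqrt3\gamma$ and

$$H(c)=\tfrac{1-\theta}2\big(\rho(c-a)+\rho(c+a)\big),\qquad G_\tau(c)=H(c-\tau)+\theta\rho(c)+\mu c^2.$$

Fix $\theta>0$ so small that $G_0''(0)=-(1-\theta)/(4\gamma^2)+2\theta/\gamma^2+2\mu<0$. The minimizers of $G_0$ are nonzero, and $H'<0$ at the positive ones. Also $G_\tau(c)-G_\tau(-c)=H(c-\tau)-H(c+\tau)$. Hence, for a small $\tau_0\in(0,a)$, the minimizers of $G_\tau$ stay away from zero for $|\tau|\le\tau_0$. They are negative at $\tau_0$ and positive at $-\tau_0$.

Let $f_{n,\tau}$ consist of stripes of period $1/n$, with values $\tau+a,\tau-a,0$ in proportions $\frac{1-\theta}2,\frac{1-\theta}2,\theta$. The proportions in $W_x$ converge uniformly in $x$, so $\operatorname{Med}f_{n,\tau}=0$ for large $n$.

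Suppose that $\tau_n\to\tau$ and that $u_n$ is a minimizer for $f_{n,\tau_n}$. As above, a subsequence converges in $L^1$ to some $u$. The indicators of the stripes converge weakly-$*$ and $\rho$ is Lipschitz, so comparison with constants gives

$$J(u)+\frac\lambda2\int_\Omega G_\tau(Ku)\,dx\le\frac\lambda2|\Omega|\min G_\tau .$$

Thus $u$ is a constant minimizing $G_\tau$.

Consequently, for a fixed large $n$, all minimizers with $|\tau|\le\tau_0$ have $\int Ku$ bounded away from zero, with opposite signs at the two endpoints. By compactness, the set of $\tau$ admitting a minimizer of a given sign is closed. These two nonempty closed sets cover $[-\tau_0,\tau_0]$, so they intersect. ∎

### 3.2. Uniqueness of a solution.

We need a consequence of the known density estimates for level sets; see [3, 4]. We include the proof for our setting.

**Lemma 3.3.** *Every minimizer in Theorem 3.1 belongs to $\mathcal R$.*

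*Proof.* The function $q=\lambda K^*\big(\varphi(f-Ku)+\mu(\operatorname{Med}f-Ku)\big)\in L^2(\Omega)$ is a subgradient of $J$ at $u$. Hence $\int q=0$, $J(u)=\int qu$, and $\operatorname{Per}(A;\Omega)\ge\int_Aq$ for every measurable $A$. By the coarea formula, equality holds for $A=\{u>t\}$, for almost every $t$.

For such a set with $|A|\le|\Omega|/2$, the relative isoperimetric inequality gives $c|A|^{1/2}\le\|q\|_{L^2(A)}|A|^{1/2}$. So $A$ is null when $t$ is large. The same argument applies to $-u$, and $u$ is bounded.

Fix one of these level sets and a point $x\in\Omega$, and put $\nu(r)=|A\cap B(x,r)|$. Comparison with $A\setminus B(x,r)$ and the isoperimetric inequality give, for almost every small $r$,

$$2\sqrt{\pi\nu(r)}\le2\nu'(r)+\|q\|_{L^2(B(x,r))}\sqrt{\nu(r)}.$$

If $\nu(r)>0$ for all $r>0$, it follows that $\nu(r)\ge\pi r^2/16$ for small $r$. Thus $A$ is null near each point where it has density zero. The same is true of its complement.

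Apply this to a countable dense set of levels. By the Lebesgue density theorem, the essential upper and lower limits of $u$ agree at almost every point. The essential upper limit is the required representative. ∎

The idea of the next proof is that the median filter does not see the height of an outlier, whereas the fidelity term does.

**Theorem 3.4.** *Let $\gamma,\lambda>0$ and $\mu\ge0$, and let $f$ be given by (2.3). Almost surely, (1.1) has a minimizer and all minimizers have the same $Ku$. If $K$ is injective, the minimizer is almost surely unique.*

*Proof.* Existence follows from Theorem 3.1. The value $V=\min E$ is a measurable function of $(t_k)$, since it is the infimum over a countable dense subset of the graph of $J$ in $L^2\times\mathbb R$.

For integers $k,L$, consider the conditions

$$|\Omega_k\cup\{f>L\}|\le c_0/2,\qquad t_k>L+\|g\|_\infty.\tag{3.1}$$

The first does not involve $t_k$, and it implies $\operatorname{Med}f\le L$. As $t_k$ varies subject to the second, the sets $\{f\le y\}$ with $y\le L$ do not change. Hence $\operatorname{Med}f$ does not change either.

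On this half-line, $V-\lambda|\Omega_k|t_k^2/(2\gamma^2)$ is an infimum of concave functions of $t_k$. It is therefore differentiable outside a countable set. By Fubini's theorem, almost surely $\partial V/\partial t_k$ exists for all $k,L$ satisfying (3.1). The energy of any minimizer $u$, as a function of $t_k$, touches $V$ from above. So in that case

$$\frac{\partial V}{\partial t_k}=\lambda\int_{\Omega_k}\varphi(f-Ku)\,dx.\tag{3.2}$$

Every ball contains infinitely many cells. Using rational balls, we see that almost surely the $t_k$ are unbounded above among the cells of every ball.

Fix a realization with these properties, and suppose that $Ku\ne Kv$ for two minimizers. Both functions belong to $\mathcal R$. After exchanging them if necessary, $Ku<Kv$ almost everywhere on some ball. Choose $L$ with $|\{f>L\}|\le c_0/4$. Then choose a cell in this ball with

$$|\Omega_k|\le c_0/4,\qquad t_k>\|g\|_\infty+\max\{L,\|Kv\|_\infty+\gamma\}.$$

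Now (3.1) holds, and $f-Ku>f-Kv>\gamma$ on $\Omega_k$. Since $\varphi$ is strictly decreasing on $(\gamma,\infty)$, (3.2) gives different values for $u$ and $v$, a contradiction. ∎

## 4. Discrete variational model.

On a finite grid the outliers are not dense, and a different argument is needed. We first show that two minimizers for generic data satisfy algebraic relations. We continue these relations to complex values to control the median filter. Then we treat denoising and deblurring in turn.

The grid has $N=n_1n_2$ pixels. The *stencil* of a pixel $j$ is $T_j=\{j,\,j+(1,0),\,j+(0,1)\}$, and

$$(\nabla u)_j=(u_{j+(1,0)}-u_j,\ u_{j+(0,1)}-u_j),\qquad J(u)=\sum_j|(\nabla u)_j|,$$

with the Euclidean norm. For *periodic* boundary conditions the indices are taken modulo $n_1,n_2\ge3$. For the *symmetric* conditions of [16], pixels outside the grid are omitted and the corresponding differences are zero. Stencils with two pixels then lie in the last row or column. In both cases, two distinct pixels belong to at most one common stencil.

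The median is taken over windows of odd size. If $f$ has distinct entries, then

$$(\operatorname{Med}f)_j=f_{m(j)}=:(Mf)_j,$$

where the map $m$ is locally constant in $f$. Nothing else about the filter will be used. When $\mu=0$ we take $m$ to be the identity. For an invertible matrix $K$, the model is

$$\min_{u\in\mathbb R^N}\ E(u)=J(u)+\frac\lambda2\Big(\sum_j\rho\big(f_j-(Ku)_j\big)+\mu|Ku-Mf|^2\Big).\tag{4.1}$$

Minimizers exist by coercivity. If $8\mu\gamma^2\ge1$, the minimizer is unique by strict convexity, so in the proofs we assume $8\mu\gamma^2<1$. A statement for Lebesgue almost every $f$ holds with probability one when independent Cauchy noise is added to any fixed image.

### 4.1. Generic data.

Let $\Bbbk_0$ be the field generated over $\mathbb Q$ by $\gamma$, $\mu$, the entries of $K$, and $y_*$ when it is defined. Put $\Bbbk=\Bbbk_0(\lambda)$. Call $f$ *generic* if its entries are algebraically independent over $\Bbbk$ and the optimal value of (4.1) is differentiable at $f$. The field is countable and the optimal value is locally Lipschitz, so almost every $f$ is generic. This use of algebraic independence is familiar from rigidity theory [5].

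We use the following standard facts [9, 11]. An embedding into an algebraically closed field extends to algebraic extensions. In characteristic zero, derivations extend uniquely to algebraic extensions. The complex Puiseux series form an algebraically closed field. A finite extension of $\mathbb C(t)$ is the field of meromorphic functions on a compact Riemann surface.

Fix a generic $f$ and two minimizers $u,v$. Set

$$r=f-Ku,\qquad s=f-Kv,\qquad d=r-s=K(v-u),\qquad S=\{j:d_j\ne0\}.$$

The energies of $u$ and $v$, as functions of $f$, touch the optimal value from above. Equating their gradients gives

$$\varphi(s)-\varphi(r)=\mu M^\top d.\tag{4.2}$$

With $p=\varphi(r)+\mu(Mf-Ku)$, the optimality conditions become

$$\lambda K^\top p\in\partial J(u),\qquad\lambda K^\top\big(p+\mu(M^\top-I)d\big)\in\partial J(v).\tag{4.3}$$

The definition of $p$ can be rewritten as

$$\varphi(r)+\mu Mr=\ell(u),\qquad\text{where }\ \ell(w):=p+\mu(I-M)Kw.\tag{4.4}$$

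Call a pixel *cyclic* if it is a periodic point of $m$, and *transient* otherwise. Equation (4.4) makes $r$ algebraic over $\Bbbk(\ell(u))$. This is clear if $\mu=0$. If $\mu>0$, then on a cycle each $r_j$ is a fixed point of a composition of the degree two maps $y\mapsto(\ell_l(u)-\varphi(y))/\mu$, with $l$ in that cycle. Such a composition is not the identity. The transient entries then follow successively. In particular, $f$ is algebraic over $\Bbbk(u,p)$.

For a vector $w$, let $F=\{j:(\nabla w)_j=0\}$ and $U=\{h:(\nabla h)_j=0\text{ for }j\in F\}$. The *clusters* of $w$ are the classes obtained by joining the pixels of each $T_j$ with $j\in F$. Thus $U$ consists of the vectors that are constant on clusters. Let $\Pi$ be the orthogonal projection onto $KU$; its entries lie in $\Bbbk_0$. Put $\bar\mu=\mu$ if $\mu>0$, and $\bar\mu=1$ otherwise.

**Lemma 4.1.** *Suppose that $\lambda K^\top p\in\partial J(w)$ and that $f$ is algebraic over $\Bbbk(w,p)$. Set*

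$$\xi=\bar\mu Kw+(I-\Pi)p,\qquad\beta=\Pi p,\qquad A_j=e_j-\Pi e_{m(j)}.$$

*The entries of $\lambda\beta$ are $\Bbbk_0$-linear combinations of the components of $(\nabla w)_j/|(\nabla w)_j|$, $j\notin F$, and*

$$\ell_j(w)=\langle A_j,\xi\rangle+\beta_j.\tag{4.5}$$

*The entries of $\xi$ are algebraically independent over $\Bbbk$, and so are the values of $w$ on its clusters. The fields $\Bbbk(\xi)$ and $\Bbbk(f)$ have the same algebraic closure.*

*Proof.* For $h\in U$, the subgradient condition gives

$$\lambda\langle p,Kh\rangle=\sum_{j\notin F}\frac{(\nabla w)_j\cdot(\nabla h)_j}{|(\nabla w)_j|}.\tag{4.6}$$

This determines $\lambda\beta$ as claimed. We have $\bar\mu Kw=\Pi\xi$ and $p=(I-\Pi)\xi+\beta$, which give (4.5). They also show that $w$ and $p$, and hence $f$, are algebraic over $\Bbbk(\xi)$. Since $\xi$ has $N$ entries and $f$ has transcendence degree $N$, the assertions on $\xi$ follow. The cluster values are linearly independent linear forms in $\xi$. ∎

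The lemma applies to $w=u$. Applied to $v$ with its own multiplier, it shows that $v$ is also algebraic over $\Bbbk(f)$.

### 4.2. Median filter.

We now show that the two multipliers in (4.3) coincide. If $j$ is transient and $m(j)$ is cyclic, let $j^*$ be the cyclic pixel with $m(j^*)=m(j)$, and put

$$B_j=A_j-A_{j^*}=e_j-e_{j^*}.$$

Statements about $B_j$ refer only to those $j$ for which it is defined.

**Lemma 4.2.** *(i) If $m(j)\ne j$, then $A_j\ne0$. If $j\ne l$, neither is fixed by $m$, and $A_l=cA_j$, then $m$ exchanges $j$ and $l$, and $c=-1$.*

*(ii) If $a$ is transient, then neither $A_a$ nor $B_a$ is parallel to any $A_j$ or $B_j$ with $j\ne a$ and $m(j)\ne j$.*

*Proof.* (i) If $e_j=\Pi e_{m(j)}$, then $1=\langle e_j,e_{m(j)}\rangle$, so $m(j)=j$. Next, $A_l=cA_j$ means that $\eta=e_l-ce_j$ equals $\Pi(e_{m(l)}-ce_{m(j)})$. Hence

$$1+c^2=\eta_{m(l)}-c\,\eta_{m(j)}.$$

Each of $\eta_{m(l)}$ and $-c\,\eta_{m(j)}$ is $0$ or $-c$. The equation forces both to equal $-c$, and $c=-1$.

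(ii) Part (i) excludes that $A_a$ and $A_j$ are parallel. The entry at $a$ excludes this for $B_a$ and $B_j$. It remains to exclude $A_j=cB_l$ with $c\neq0$, $j\ne l$ and $m(j)\ne j$. If $j\ne l^*$, this would give $|\Pi e_{m(j)}|^2=1+2c^2>1$. If $j=l^*$, then $A_l=B_l+A_j$ would be parallel to $A_j$, contrary to (i). ∎

**Proposition 4.3.** *The vector $d$ vanishes on transient pixels and is constant on each cycle of $m$. Moreover,*

$$\lambda K^\top p\in\partial J(u)\cap\partial J(v),\qquad\psi(r)=\psi(s).\tag{4.7}$$

*Proof.* For $\mu=0$ this follows from (4.2) and (4.3). Let $\mu>0$, and suppose that $S$ contains a transient pixel. Choose one, $a$, of maximal depth, where depth is the number of steps needed to reach a cycle. Call $j\ne a$ *upstream* if its orbit contains $a$. Then $d_j=0$ at upstream pixels. By (4.2) and (2.1), the number $y=\varphi(r_a)$ satisfies

$$d_a^2=y^{-2}-4\gamma^2.\tag{4.8}$$

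We shall produce a pole of $d_a$ that is incompatible with the linear growth of $J$.

*Step 1: passage to a Riemann surface.* Use Lemma 4.1 with $w=u$. Choose $g,h\in\mathbb R^N$ whose $2N$ entries are algebraically independent over $\Bbbk$. For an integer $R\ge1$, the substitution $\xi=R(g+th)$ embeds $\Bbbk(\xi)$ in $\mathbb C(t)$. Extend it to the finite extension generated by $u,v,r,s,p$ and all $|(\nabla u)_j|$, $|(\nabla v)_j|$. These quantities become meromorphic functions on a compact Riemann surface $\Sigma$ covering the $t$-sphere. Their algebraic relations persist, with scalar products extended bilinearly.

For a nonzero $A\in\Bbbk^N$, the function $\langle A,g+th\rangle$ has one zero, which is real. Two such vectors have the same zero only if they are parallel. Let $Z$ be the finite set consisting of:

* the zeros belonging to $A_j$ and $B_j$, for $j\ne a$ with $m(j)\ne j$;
* the finite poles of the squared components of $(\nabla u)_j/|(\nabla u)_j|$, for $j\notin F$.

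These squared components are rational functions of $t$ that do not depend on $R$. They take values in $[0,1]$ on the real axis, so their poles are not real. By Lemma 4.2, the zeros belonging to $A_a$ and $B_a$ are not in $Z$.

Let $D$ be the disc $|t|\le1/\varepsilon$ with the open $\varepsilon$-discs about $Z$ removed, and let $\Sigma_D$ be its preimage. We take first $\varepsilon$ small and then $R$ large. In Steps 2 and 3, the constants are independent of $R$. Estimates are made where the functions are finite, and extend by continuity. On $\Sigma_D$ we have $\beta=O(1)$, so

$$\varphi(r_j)+\mu r_{m(j)}=\langle A_j,\xi\rangle+O(1).\tag{4.9}$$

For $j\ne a$ with $m(j)\ne j$, the moduli of $\langle A_j,\xi\rangle$ and $\langle B_j,\xi\rangle$ lie between $cR$ and $CR$, with $c>0$.

*Step 2: the residuals.* For complex $\zeta$,

$$|\zeta|>2\gamma\quad\Longrightarrow\quad|\varphi(\zeta)|<1/\gamma.\tag{4.10}$$

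At a point of $\Sigma_D$, on each cycle, either all $|r_j|\le2\gamma$ or all $|r_j|>2\gamma$. This is trivial for a fixed pixel. On a longer cycle, $|r_{m(j)}|\le2\gamma$ makes $\varphi(r_j)$ large by (4.9), and so $|r_j|\le2\gamma$. Accordingly, throughout a cycle, one of the following holds:

$$\begin{aligned}r_j&=O(1),&\varphi(r_j)&=\langle A_j,\xi\rangle+O(1);\\ \varphi(r_j)&=O(1),&\mu r_{m(j)}&=\langle A_j,\xi\rangle+O(1).\end{aligned}\tag{4.11}$$

For every transient $j$ that is not upstream, we claim that

$$\varphi(r_j)=\langle A_j,\xi\rangle+O(1)\quad\text{or}\quad\varphi(r_j)=\langle B_j,\xi\rangle+O(1).\tag{4.12}$$

At depth one this follows from (4.9) and (4.11). If $j\ne a$, then (4.12) and (4.10) give $|r_j|\le2\gamma$. Hence (4.9) proves the claim by induction on the depth.

*Step 3: a zero of $y$.* By (4.12), $y$ has no pole on $\Sigma_D$. Over the small circle about $t_0\in Z$, the function $y/R$ stays close to the nonzero numbers $\langle A_a,g+t_0h\rangle$ or $\langle B_a,g+t_0h\rangle$. Its winding number about zero therefore vanishes. Over the outer circle, the same holds for $y/(Rt)$, which stays close to $\langle A_a,h\rangle$ or $\langle B_a,h\rangle$.

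Move the circles slightly off the branch points if necessary. The total winding number of $y$ along $\partial\Sigma_D$ is then the degree of the covering, which is positive. By the argument principle, $y$ has a zero $\sigma_0$ in the interior of $\Sigma_D$. By (4.8), $d_a$ has a pole there.

*Step 4: the other entries of $d$.* Fix a large $R$, and consider a sequence of points tending to $\sigma_0$. For every transient $j\ne a$, eventually $|d_j|\le4\gamma$. This is clear upstream. Elsewhere we use descending induction on the depth in

$$\varphi(s_j)=\varphi(r_j)+\mu\sum_{m(l)=j}d_l.$$

The first term has modulus of order $R$. The sum is at most $4\gamma N$ in modulus, unless $j=m(a)$, when it tends to infinity. In both cases (4.10) gives $|s_j|\le2\gamma$, and we already know that $|r_j|\le2\gamma$.

For a cyclic $j$, let $j^-$ be its cyclic predecessor. Equation (4.2) reads

$$\varphi(s_j)+\mu s_{j^-}=\varphi(r_j)+\mu r_{j^-}+\mu\sum_{\substack{l\text{ transient}\\ m(l)=j}}d_l.\tag{4.13}$$

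On a cycle of length at least two, (4.11) shows that the right side has modulus of order $R$ or tends to infinity. As in Step 2, on each cycle either all $|s_j|\le2\gamma$ or all $|\varphi(s_j)|<1/\gamma$. Pass to a subsequence on which these alternatives do not change.

In the first alternative, $d$ is bounded on the cycle. In the second, (4.13) shows that $s_{j^-}$ is bounded unless $j=m(a)$, and in that case $s_{j^-}-d_a$ is bounded. Therefore

$$d-d_a\delta\ \text{ is bounded},\qquad\text{where }\ \delta=e_a\ \text{ or }\ \delta=e_a-e_{a^*}.$$

Since $M^\top e_j=e_{m(j)}$, the number $\langle(M^\top-I)\delta,\delta\rangle$ is $-1$ or $-2$.

*Step 5: conclusion.* The homogeneity of $J$ and (4.3) give the algebraic relation

$$\sum_j|(\nabla v)_j|=\lambda\big\langle p+\mu(M^\top-I)d,\ Ku+d\big\rangle,$$

which persists on $\Sigma$. Both $u$ and $p$ are bounded near $\sigma_0$. Each term on the left is a square root of a quadratic form in $v=u+K^{-1}d$, so the left side is $O(|d_a|)$. The right side is a nonzero multiple of $d_a^2$ plus $O(|d_a|)$. This is a contradiction.

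We return to the original real vectors. We have shown that $d$ is supported on cyclic pixels. Since $m$ permutes them, $|M^\top d|=|d|$. Monotonicity of $\partial J$ in (4.3) gives $\langle M^\top d,d\rangle\ge|d|^2$. Hence $M^\top d=d$, and the remaining assertions follow from (4.2) and (4.3). ∎

### 4.3. Structure of two solutions.

From now on $w=(u+v)/2$. The symbols $F,U,\Pi,\xi,\beta,A_j$, the clusters, and $\ell=\ell(w)$ refer to this vector.

By (4.7), $\lambda K^\top p=\nabla^\top z$ for some $z$ with $|z_j|\le1$, and its scalar products with $u$ and $v$ are $J(u)$ and $J(v)$. It follows that

$$(\nabla u)_j=|(\nabla u)_j|z_j,\qquad(\nabla v)_j=|(\nabla v)_j|z_j.\tag{4.14}$$

Thus $\lambda K^\top p\in\partial J(w)$, and $u$ and $v$ belong to the linear space

$$\mathcal L=\{h\in U:\ (\nabla h)_j\in\mathbb R(\nabla w)_j\text{ for all }j\}.$$

On cyclic pixels, $\ell(u)=\ell(w)$ by Proposition 4.3. Hence $r_j$, and by (4.7) also $s_j$, is algebraic over $\Bbbk(w,p)$ at those pixels. The same is then true of $d$, $u$ and $f$. So Lemma 4.1 applies to $w$.

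Call a stencil *proper* if it meets three different clusters.

**Lemma 4.4.** *(i) A vector $h\in\mathcal L\cap\Bbbk^N$ is constant on every proper stencil. In particular, it takes at most two values on every stencil.*

*(ii) If $\chi\in\Bbbk^N$ and $\langle p,\chi\rangle$ is algebraic over $\Bbbk$, then $K^{-1}\chi\in\mathcal L$.*

*(iii) If $j,l\in S$, $d_j=d_l$ and $A_j,A_l\neq0$, then $A_l=cA_j$ for some $c\in\Bbbk$, and $\ell_l-c\ell_j$ is algebraic over $\Bbbk$.*

*(iv) If $j\in S$ and $m(j)\ne j$, then $K^{-1}(e_j+e_{m(j)})\in\mathcal L$.*

*Proof.* (i) On a proper stencil, the ratio of the components of $\nabla w$ is transcendental over $\Bbbk$. A parallel vector in $\Bbbk^2$ must vanish.

(ii) We have $\langle p,\chi\rangle=\langle\xi,(I-\Pi)\chi\rangle+\langle\beta,\chi\rangle$, and $\beta$ is algebraic over $\Bbbk(\Pi\xi)$. Hence $(I-\Pi)\chi=0$, that is, $h=K^{-1}\chi\in U$. Apply to (4.6) the derivation over $\Bbbk$ that sends $\xi$ to $\bar\mu Kh$, and thus $w$ to $h$. We obtain

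$$0=\sum_{j\notin F}\frac{\det\big((\nabla w)_j,(\nabla h)_j\big)^2}{|(\nabla w)_j|^3}.$$

All terms are real and nonnegative, so $h\in\mathcal L$.

(iii) A nonconstant rational function is not periodic. So the equation $\psi(x)=\psi(x-d_j)$ makes $r_j,r_l,r_{m(j)},r_{m(l)}$ algebraic over $\Bbbk(d_j)$. By (4.4), $\Bbbk(\ell_j,\ell_l)$ has transcendence degree at most one. Differentiating (4.5) with respect to $\xi$ gives

$$(A_j+\partial_\xi\beta_j)\wedge(A_l+\partial_\xi\beta_l)=0.$$

The Euler derivation $\mathcal E=\sum_n\xi_n\partial_{\xi_n}$ annihilates $\beta$. The terms of the expanded product are therefore eigenvectors of $\mathcal E$ with eigenvalues $0,-1,-2$. The part with eigenvalue $0$ gives $A_j\wedge A_l=0$, so $A_l=cA_j$.

Now $\mathcal E(\ell_l-c\ell_j)=0$, whereas $\mathcal E\ell_j=\langle A_j,\xi\rangle\ne0$. If $\ell_l-c\ell_j$ were transcendental over $\Bbbk$, then $\ell_j$ would be algebraic over $\Bbbk(\ell_l-c\ell_j)$, and $\mathcal E$ would annihilate it too.

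(iv) Apply (iii) with $l=m(j)$. By Lemma 4.2, $m(l)=j$ and $c=-1$. Then $p_j+p_l=\ell_j+\ell_l$ is algebraic over $\Bbbk$, and (ii) applies. ∎

### 4.4. Denoising case.

We can now prove the main result for $K=I$.

**Theorem 4.5.** *Let $K=I$, $\gamma>0$, $\mu\ge0$, and $\lambda\in(0,\infty)\setminus\Lambda$. For almost every $f\in\mathbb R^N$:*

*(a) with periodic boundary conditions, (4.1) has a unique minimizer;*

*(b) with symmetric boundary conditions, all minimizers agree outside the last row and the last column.*

*Proof.* Let $f$ be generic, and keep the notation above. Since $d\in U$, the set $S$ is a union of clusters.

*Step 1: clusters in $S$.* Let $C\subset S$ be a cluster, and write $u_C,d_C$ for the values on it. By (4.7), each $f_j=u_C+r_j$ with $j\in C$ is algebraic over $\Bbbk(u_C,d_C)$. Hence $|C|\le2$. If $|C|=2$, then $C$ is a stencil with two pixels.

If $j\in S$ is not fixed by $m$, then $e_j+e_{m(j)}\in\mathcal L$ by Lemma 4.4(iv). If $C=\{j,l\}\subset S$ is a cluster, then likewise $e_j+e_l\in\mathcal L$. When one of its pixels is not fixed, this follows from the previous sentence and $\mathcal L\subset U$. When both are fixed, $A_l=-A_j\ne0$ and $\ell_j+\ell_l=p_j+p_l$, so it follows from parts (iii) and (ii).

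By part (i), no proper stencil meets such a pair. Thus a pixel of $S$ that lies in a proper stencil is fixed by $m$ and is a cluster by itself.

*Step 2: no proper stencil meets $S$.* Suppose that $T=\{a,b,c\}$ does, where $b=a+(1,0)$ and $c=a+(0,1)$. Put $X=w_b-w_a$, $Y=w_c-w_a$ and $Q=\sqrt{X^2+Y^2}$. Since $d\in\mathcal L$,

$$Y(d_b-d_a)=X(d_c-d_a).\tag{4.15}$$

The numbers $X,Y,X-Y$ are nonzero, so $|T\cap S|\ge2$. For $j\in T\cap S$, Step 1, (4.4) and (4.6) give

$$\psi(r_j)=\psi(s_j)=p_j,\qquad\lambda p_j=\frac{\kappa_j}Q+\alpha_j,\qquad(\kappa_a,\kappa_b,\kappa_c)=(-X-Y,X,Y),$$

where $\alpha_j$ is the contribution of the other stencils containing $j$.

Regard $Q$ as an indeterminate. Keep all cluster values except that of $c$, and define the latter by

$$Y=iX\sqrt{1-Q^2/X^2}=iX+O(Q^2).$$

By Lemma 4.1 this embeds $\Bbbk(w)$ in the Puiseux series in $Q$. Extend the embedding to the algebraic closure, changing the sign of $Q$ if necessary so that it is the image of $|(\nabla w)_a|$.

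Each $\alpha_j$ is a power series in $Q^2$. To see this, take another pixel $l\in T\cap S$. A stencil other than $T$ that contains $j$ does not contain $l$. Its squared gradient norm is therefore a nonzero polynomial in the cluster values other than $w_l$. At $Q=0$ these values remain algebraically independent over $\Bbbk$, because the only relation imposed, $w_c-w_a=i(w_b-w_a)$, involves $w_l$. Thus the squared norm is a series in $Q^2$ with nonzero constant term, as required.

As $y\to\infty$, the equation $\psi(x)=y$ has the roots

$$x_\pm=\pm i\gamma+\frac1{2y}\pm\frac\omega{2y^2}+O(y^{-3}),\qquad\omega=\frac{i(4\mu\gamma^2-1)}{4\gamma}\ne0.$$

If $\mu>0$, it has the third root $y/\mu-x_+-x_-$. Hence each $d_j$ with $j\in T$ is zero or has one of the forms

$$d_j=\epsilon_j\Big(2i\gamma+\frac{\omega\lambda^2Q^2}{\kappa_j^2}\Big)+O(Q^3),\qquad\epsilon_j=\pm1,\tag{4.16}$$

$$d_j=\eta_j\Big(\frac{\kappa_j}{\lambda\mu Q}-\frac{3\lambda Q}{2\kappa_j}\Big)+C_j+O(Q^2),\qquad\eta_j=\pm1,\quad C_j\in\mathbb C.\tag{4.17}$$

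The second form occurs only for $\mu>0$. Put $\eta_j=0$ when it does not occur, and $\epsilon_j=0$ when $d_j=0$. At $Q=0$ we have $(\kappa_a,\kappa_b,\kappa_c)=X(-1-i,1,i)$. We compare coefficients in (4.15).

* The coefficient of $Q^{-1}$ gives $i\big(\eta_b+(1+i)\eta_a\big)=i\eta_c+(1+i)\eta_a$. Thus $\eta_a=0$ and $\eta_b=\eta_c$, and the terms $\eta_j\kappa_j/(\lambda\mu Q)$ cancel exactly.
* The coefficient of $Q$ then gives $3i\lambda\eta_b=0$. So (4.17) does not occur.
* The constant coefficient gives $i(\epsilon_b-\epsilon_a)=\epsilon_c-\epsilon_a$. The three $\epsilon_j$ are therefore equal, and they are nonzero.
* The coefficient of $Q^2$ gives $i(\kappa_b^{-2}-\kappa_a^{-2})=\kappa_c^{-2}-\kappa_a^{-2}$ at $Q=0$. This reads $i-\frac12=-1+\frac i2$, which is false.

*Step 3: isolated pixels.* Suppose that $j\in S$ and, in the symmetric case, that $j$ is outside the last row and column. Then $\{j\}$ is a cluster, and every stencil containing $j$ has three pixels. By Step 2, the other two pixels of such a stencil lie in one cluster. This cluster is not in $S$. Otherwise it would be a stencil by Step 1, and its two pixels would share two stencils.

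The stencil $T_j$ contributes $\pm\sqrt2$ to $\lambda p_j$. Each of the at most two other stencils containing $j$ contributes $\pm1$. Hence

$$\lambda|p_j|\in\{\sqrt2,\ \sqrt2\pm1,\ 2\pm\sqrt2\}.\tag{4.18}$$

Put $u'=u+d_je_j$ and $v'=v-d_je_j$. Since $u=v$ at the other pixels of these stencils, $E(u')+E(v')=E(u)+E(v)$. So $u'$ is a minimizer too. By (4.14), $J(u')=J(u)+\lambda p_jd_j$. Write

$$y=\psi(r_j)=\psi(s_j)=p_j+\mu(f_j-f_{m(j)}).$$

Then

$$0=E(u')-E(u)=-\lambda\int_{s_j}^{r_j}(\psi-y)\,dx.$$

Thus $\psi-y$ has a third root between $s_j$ and $r_j$. This requires $\mu>0$, and (2.2) gives $y=\pm y_*$.

If $m(j)\ne j$, then (4.18) makes $f_j-f_{m(j)}$ algebraic over $\Bbbk$, contrary to genericity. If $m(j)=j$, then (4.18) gives $\lambda\in\Lambda$. Both cases are excluded, which proves (a) and (b). ∎

By Section 2, the theorem applies whenever $\gamma,\lambda,\mu$ are rational. This includes the denoising parameters reported in [16].

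**Remark 4.6.** Full uniqueness in (b) cannot hold for all grid sizes. Take a $2\times1$ image, $\mu=0$ and $\lambda<2\gamma$. Since $\lambda|\varphi|<1$, minimizers are constant. On the open set $|f_1-f_2|>2\gamma$ there are two of them, namely the classical modes of the Cauchy likelihood of two observations:

$$\tfrac12(f_1+f_2)\pm\sqrt{\tfrac14(f_1-f_2)^2-\gamma^2}.$$

### 4.5. Deblurring and denoising case.

For a blur we impose the following finite list of conditions.

> **(B)** For every vector $\chi=e_j$ or $\chi=e_j\pm e_l$ with $j\ne l$, the image $K^{-1}\chi$ takes three different values on some stencil.

**Theorem 4.7.** *Let $\gamma>0$ and $\mu\ge0$, and let $K$ be invertible and satisfy (B). Let $\lambda>0$ be transcendental over $\Bbbk_0$, which excludes only countably many values. For either boundary condition and almost every $f$, problem (4.1) has a unique minimizer.*

*Proof.* Let $f$ be generic and suppose that $S\ne\emptyset$. By Lemma 4.4(i), none of the vectors $K^{-1}\chi$ in (B) belongs to $\mathcal L$. By part (iv), all pixels of $S$ are fixed by $m$. By part (ii), the entries of $P=\lambda p$ are nonzero and have distinct moduli. With $\theta=1/\lambda$, we have

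$$\psi(r_j)=\psi(s_j)=\theta P_j,\qquad j\in S.$$

Consider the cluster values of $w$ and the coordinates of $(I-\Pi)P$ in a basis of $(KU)^\perp$ defined over $\Bbbk_0$. By Lemma 4.1, these $N$ numbers are algebraically independent over $\Bbbk_0(\lambda)$. Moreover, $P$ is algebraic over the field that they generate over $\Bbbk_0$. Therefore $\theta$ is transcendental over $\Bbbk_0(w,P)$.

We may thus regard $\theta$ as a complex variable, keeping $w$ and $P$ fixed. Then $d$ becomes an algebraic function of $\theta$. The space $K\mathcal L$ is defined by linear equations over $\Bbbk_0(w)$, so every continuation of $d$ takes values in its complexification.

Choose $j\in S$ with $|P_j|$ largest, and a critical value $y_0$ of $\psi$ of least modulus. Continue $d$ around a small loop about $\theta_0=y_0/P_j$. For $l\in S\setminus\{j\}$ we have $0<|\theta_0P_l|<|y_0|$, so $d_l$ is unchanged. The loop transposes two roots of $\psi(x)=\theta P_j$. There are at most three roots, so it either exchanges $r_j$ and $s_j$ or changes exactly one of them. In both cases $d_j$ changes.

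Subtracting the two branches gives $e_j\in K\mathcal L$, a contradiction. ∎

The last statement shows that (B) holds for the usual Gaussian blur.

**Proposition 4.8.** *Consider a periodic grid with $n_1,n_2\ge5$. Let $K$ be the normalized Gaussian blur with rational standard deviation $\sigma>0$, on a centered square window of size at least $3\times3$. Then $K$ is invertible and satisfies (B).*

*Proof.* The number $q=e^{-1/(2\sigma^2)}$ is transcendental [2]. Up to a scalar, $K$ is a matrix polynomial $I+qH+O(q^2)$ with integer coefficients, where $H$ is the adjacency matrix of the four nearest neighbors. So $K$ is invertible. Up to a scalar, the entries of $K^{-1}\chi$ are rational functions of $q$ with expansion $\chi-qH\chi+O(q^2)$. Entries with different expansions are different numbers.

Let $\chi=e_j$ or $\chi=e_j\pm e_l$. In the second case, after exchanging the axes or the two pixels and changing the sign of $\chi$ if necessary, we may assume that $l_1-j_1\in\{1,\dots,\lfloor n_1/2\rfloor\}$ modulo $n_1$. Then $e_l$ and $He_l$ vanish at all pixels with first coordinate $j_1-1$. On the stencil based at $j-(1,0)$, the three expansions are $-q+O(q^2)$, $1+O(q)$ and $O(q^2)$. ∎

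## 5. Conclusion.

The condition $8\mu\gamma^2\ge1$ of [16] is exactly what the continuous denoising model needs for uniqueness for all data. For noisy data it can be dropped in the situations of Theorems 3.4, 4.5 and 4.7, both for the median-penalized model and for the maximum a posteriori model.

These results concern global minimizers, and we make no claim that a particular algorithm finds them. We have not determined whether uniqueness really fails at the excluded values of $\lambda$, or whether the boundary ambiguity of Remark 4.6 occurs on large two-dimensional grids.
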